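# Testing Many Juntas at Once

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function with many outputs is *local* for a wiring of width $k$ if each output depends only on a prescribed set of at most $k$ inputs. We study how to test this property when a query returns all the outputs, and when two functions differ at an input as soon as one output differs. Our first two results concern known wirings. Their tests work under every product distribution on a finite product domain, with no dependence on the number of inputs, the number of outputs, or the alphabets.

First, the worst-case query complexity of $\epsilon$-testing locality is $2^{\Theta(k)}/\epsilon$, for large $k$ and $\epsilon\le 1/8$. The exponential is necessary even for adaptive testers on the uniform Boolean cube.

Second, we prove a low-soundness agreement theorem for every width $k$. If a three-query test accepts with probability $\delta$, then on an $\Omega(\delta)$ fraction of inputs the function matches a single local function, except at outputs touching $O_k(\log^k(e/\delta))$ coordinates. When the wiring consists of all $k$-sets of $n$ coordinates, the fraction of mismatched outputs is $O_k(\log(e/\delta)/n)$, which is optimal for fixed $k$.

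Finally, when the wiring is unknown, we show that the query complexity on the uniform Boolean cube is $2^{(1\pm o(1))k}$ for small constant $\epsilon$.

**Keywords:** Property testing, juntas, agreement testing, direct products, maximal inequalities

## 1. INTRODUCTION

An experiment on a complex system usually measures many responses at the same time. A biologist who perturbs a cell, for instance, reads off the activity of thousands of genes. The full response may depend on every feature of the experiment. The natural hypothesis is instead that each individual response depends on only a few features, so that the system is a large collection of *juntas*.

One junta can be tested very cheaply. That does not settle the question for a collection. Every output may be extremely close to a junta while, on most inputs, some output is wrong. Testing each of $m$ outputs to accuracy $\epsilon/m$ avoids this problem, but its cost grows with $m$.

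In this article we ask how many queries are needed to test all the outputs together. We also ask what can be concluded about a function that passes a test only with small probability. (Section 2 contains the definitions.)

### 1.1 Previous work

Fischer et al. [13] showed that $k$-juntas can be tested with $\mathrm{poly}(k)/\epsilon$ queries. Blais [3] improved this to $O(k/\epsilon+k\log k)$, and Sağlam [21] proved that $\Omega(k\log k)$ queries are needed. Blais's algorithm works for arbitrary finite domains and ranges, and for every product distribution. It therefore handles functions with many outputs, provided that all the outputs share the same $k$ variables. We keep this generality and give each output its own variables.

When $k=1$, our problem is *direct product testing* [14]. Dinur and Steurer [11] analyzed it when the acceptance probability is close to 1. The low-soundness regime, where the acceptance probability is small, was studied by Dinur and Goldenberg [9] and by Impagliazzo, Kabanets, and Wigderson [15], who introduced the three-query *Z-test*. Dinur and Livni Navon [10] obtained exponentially small soundness for that test. A version with a bounded number of errors appears in work of Bhangale, Khot, and Minzer [2].

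For $k\ge2$, the closest work is the hypergraph agreement theorem of Dinur, Filmus, and Harsha [7, 8]. For local views on subsets of a ground set, they show that a two-query test with rejection probability $\eta$ implies distance $O_k(\eta)$. Agreement theorems on high-dimensional expanders appear in [5, 6, 16]. The results for $k\ge 2$ that we know of all concern acceptance probability close to 1. We know of no earlier low-soundness theorem for $k\geq 2$, and of no superpolynomial lower bound in $k$.

### 1.2 Our results

Our first result determines the query complexity up to the base of the exponent.

**THEOREM 1.1.** *For every known wiring of width $k$ and every product distribution on a finite product domain, locality can be $\epsilon$-tested non-adaptively, with one-sided error, using $O(4^k/\epsilon)$ queries.*

*Conversely, for all sufficiently large $k$ and all $\epsilon\le1/8$, there are a uniformly distributed product domain and a wiring of width $k$ for which every $\epsilon$-tester makes $2^{\Omega(k)}/\epsilon$ queries. This holds for adaptive testers with two-sided error. For $\epsilon=1/8$ the domain is a Boolean cube.*

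A single output with known wiring can be tested with $O(1/\epsilon)$ queries. So the exponential cost comes entirely from testing the outputs together.

Our second result is a low-soundness agreement theorem for hypergraphs. It concerns the three-query algorithm HYBRIDTEST of Section 3.1, which is a variant of the Z-test.

**THEOREM 1.2.** *There is an absolute constant $c>0$ for which the following holds. Let $\mu$ be a product distribution on a finite product domain with $n$ coordinates, let $\mathcal H$ be a wiring of width $k$, let $0<\delta\le 1$, and put*
$$w=\frac{c}{16^k\ln(e/\delta)}.$$
*If HYBRIDTEST accepts $f$ with probability at least $\delta$, then there are a local function $g$ and a set $D$ with $\mu(D)\ge\delta/8$ such that, for every $z\in D$, the family $\mathrm{Err}(z)=\{S\in\mathcal H:f_S(z)\ne g_S(z)\}$ has these properties.*

*(a) With probability at least $1/2$, a $w$-random subset of $[n]$ contains no member of $\mathrm{Err}(z)$.*

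*(b) Some set of at most $kw^{-k}$ coordinates meets every member of $\mathrm{Err}(z)$.*

*(c) If $\mathcal H$ consists of all $k$-subsets of $[n]$, then $|\mathrm{Err}(z)|\le \frac{4k^2}{wn}|\mathcal H|$.*

*Conversely, suppose that $g$ is local and that, for every $z$ in a set of measure $\delta$, some $t$ coordinates meet every member of $\mathrm{Err}(z)$. Then HYBRIDTEST accepts $f$ with probability at least $\delta^38^{-t}$.*

For fixed $k$, part (b) and the converse characterize the functions that pass with probability bounded away from zero. Part (c) remains meaningful down to $\delta=e^{-\Omega_k(n)}$.

The dependence on $\delta$ in (a) and (c) is optimal. To see this, take uniform alphabets that are very large, let $f_S(x)=x$ whenever $S$ meets $[t]$, and make the other outputs constant. The test accepts with probability at least $2^{-t}$. Yet any local function is wrong on all the outputs meeting $[t]$, at almost every input. For $k\geq2$, we do not know whether the power of the logarithm in (b) is necessary.

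Our last result concerns unknown wirings, that is, membership in the class $\mathsf{NC}^0_k$. Its proof is simpler and appears in Appendix A.2.

**THEOREM 1.3.** *Under the uniform distribution, the property that every output of $f:\{0,1\}^n\to\{0,1\}^m$ is a $k$-junta can be $\epsilon$-tested with $2^k(\mathrm{poly}(k)+O(1/\epsilon))$ queries. For $\epsilon=1/32$ and suitable $n$ and $m$, every tester makes at least $2^{k-2\sqrt k-O(1)}$ queries.*

### 1.3 Our techniques

The upper bound in Theorem 1.1 comes from a *maximal inequality*. It controls the effect of freezing $k$ coordinates, even when those coordinates are chosen after seeing the input. We prove it with a variant of the Efron–Stein decomposition, the tool that Blais [3] brought to junta testing. It takes the place of the induction and hypergraph pruning in [7].

For Theorem 1.2, we condition on acceptance and look only at a sparse random *window* of coordinates. The conditioning is almost invisible inside the window, as in Raz's proof of parallel repetition [20]. We show that the outputs in a window can be predicted from the inputs in that window. The predictions then form a function on a new, highly biased product space, where the high-acceptance theorem applies. The idea of pinning coordinates comes from [12, 15], and reverse hypercontractivity was used for the Z-test in [10].

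The lower bound uses a Gaussian field of the kind studied in spin glass theory [4]. Around most inputs we find subcubes in which the input is enclosed by a barrier. All these barriers lie in one exponentially small set. An output can change its value across a barrier at very little risk of detection.

## 2. PRELIMINARIES

Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is finite and $\mu=\mu_1\times\dots\times\mu_n$. We discard symbols of probability zero. We write $x_Sy_{\bar S}$ for the input that equals $x$ on $S$ and $y$ elsewhere. A *$p$-random subset* of a set contains each element independently with probability $p$.

### 2.1 Local functions

**DEFINITION 2.1 (Wirings).** A *wiring of width $k$* is a family $\mathcal H$ of nonempty subsets of $[n]$, each of size at most $k$. We consider functions $f=(f_S)_{S\in\mathcal H}$, where each $f_S$ maps $\mathcal X$ to a finite set. The function $f$ is *local* if every $f_S(x)$ depends only on $x_S$.

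The ranges are arbitrary, so several outputs wired to the same set can be bundled into one. For $T\subseteq[n]$, we write $f[T](x)=(f_S(x))_{S\in\mathcal H,\,S\subseteq T}$.

**DEFINITION 2.2 (Testers).** The function $f$ is *$\epsilon$-far* from a class if $\Pr_{x\sim\mu}[f(x)\neq g(x)]\ge\epsilon$ for every $g$ in the class. An *$\epsilon$-tester* accepts members of the class and rejects $\epsilon$-far functions, each with probability at least $2/3$. It may sample from $\mu$, and a query at $x$ returns all of $f(x)$. It has *one-sided error* if it always accepts members of the class.

### 2.2 Relative entropy

We write $\mathrm{KL}$ for relative entropy in natural units. We use the chain rule, convexity, Pinsker's inequality, and the variational formula
$$\ln \mathbf E_Q\,e^{\varphi}=\max_P\big(\mathbf E_P\,\varphi-\mathrm{KL}(P\|Q)\big),\tag{1}$$
in which $\varphi$ may take the value $-\infty$.

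Let $\mathcal E$ be an event of probability at least $\delta$. For a random variable $C$, put $d(C)=\Pr[\mathcal E\mid C]$. Then $\mathbf E[1/d(C)\mid\mathcal E]\le1/\delta$. The inequalities of Jensen and Markov give
$$\mathbf E\Big[\ln\frac1{d(C)}\,\Big|\,\mathcal E\Big]\le\ln\frac1\delta,\qquad \Pr\big[d(C)<\delta/4\mid\mathcal E\big]\le\frac14.\tag{2}$$

The next proposition is standard. It allows us to replace a sparse sample of coordinates with fresh ones.

**PROPOSITION 2.3 (Replacement).** *Let $(C,\zeta)$ have law $P$, where $\zeta=(\zeta_1,\dots,\zeta_n)$. Suppose that $\mathrm{KL}(P\|Q)\le K$ and that, under $Q$, the $\zeta_i$ are independent given $C$. Let $J$ be an independent $p$-random subset of $[n]$, and draw $\tilde\zeta$ from $Q(\cdot\mid C)$. Then $(C,J,\zeta_J)$ and $(C,J,\tilde\zeta_J)$ are within total variation distance $\sqrt{pK}$.*

**PROOF.** Fix $C$ and $J$. By the chain rule, the divergence of $\zeta_J$ is the sum over $i\in J$ of the expected divergence of $\zeta_i$ given the earlier coordinates in $J$. By convexity, each term can only increase if we condition on all earlier coordinates. These larger terms, summed over $[n]$ and averaged over $C$, total at most $K$. So the average divergence of $\zeta_J$ is at most $pK$. Pinsker's inequality completes the proof. □

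### 2.3 Correlated pairs

Given $v_1,\dots,v_n\in[0,1/2]$, let $\Gamma$ be the following law on triples $(V,z,z')$. Each $i$ belongs to $V$ independently with probability $v_i$. The input $z$ is drawn from $\mu$, and $z'$ is obtained from $z$ by resampling the coordinates outside $V$.

**PROPOSITION 2.4 (Coupling).** *For any laws $\nu,\nu'$ on $\mathcal X$, there is a law $\Gamma'$ on triples $(V,z,z')$ under which $z\sim\nu$, $z'\sim\nu'$, $z_V=z'_V$, and*
$$\mathrm{KL}(\Gamma'\|\Gamma)\le2\,\mathrm{KL}(\nu\|\mu)+2\,\mathrm{KL}(\nu'\|\mu).$$

This is the entropic form of a reverse hypercontractive inequality [17, 18]. Appendix A.1 contains a short proof.

## 3. MAIN RESULT

### 3.1 The algorithms

Both tests query hybrids of random inputs and compare outputs whose inputs did not change. Both always accept local functions.

> **PAIRTEST$(f)$**
> 1. Draw $x,u\sim\mu$ and a $\frac12$-random set $R\subseteq[n]$. Let $y=x_Ru_{\bar R}$.
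> 2. Accept if and only if $f[R](x)=f[R](y)$.
>
> **HYBRIDTEST$(f)$**
> 1. Assign each coordinate independently and uniformly to one of four sets $A,A^*,B,B^*$.
> 2. Draw $x,z\sim\mu$. Let $y=x_{A\cup A^*}\,z_{B\cup B^*}$.
> 3. Accept if and only if $f[A](x)=f[A](y)$ and $f[B](y)=f[B](z)$.

**Figure 1: The two tests. All draws are independent.**

PAIRTEST cannot replace HYBRIDTEST in Theorem 1.2. The function whose outputs all equal $x_1$ passes it with probability at least $1/2$, however large $\mathcal X_1$ is.

### 3.2 Main lemma

In this section and the next, $\Gamma$ is the law of the triple $(R,x,y)$ in PAIRTEST. For a real function $h$ on such triples and a set $S\subseteq[n]$, define
$$M_Sh(x)=\mathbf E_{T,u}\;h\big(\bar T\cup S,\;x_{T\cup S}\,u_{\overline{T\cup S}},\;x_Su_{\bar S}\big),$$
where $T$ is a $\frac12$-random subset of $[n]$ and $u\sim\mu$.

When $S=\emptyset$ and $x\sim\mu$, the argument of $h$ has law $\Gamma$. For other $S$, the coordinates in $S$ are frozen at their values in $x$. The main lemma bounds the effect of the worst choice of $S$.

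**LEMMA 3.1.** *For every $h$,*
$$\mathbf E_{x\sim\mu}\Big[\max_{|S|\le k}\big(M_Sh(x)\big)^2\Big]\le4^k\,\mathbf E_\Gamma[h^2].$$

We prove the lemma in Section 4. First we use it to analyze PAIRTEST.

### 3.3 Proof of the upper bound in Theorem 1.1

**THEOREM 3.2.** *Fix any product distribution and any wiring of width $k$. If PAIRTEST rejects $f$ with probability $\eta$, then some local $g$ satisfies $\Pr[f(x)\ne g(x)]\le18\cdot4^k\eta$.*

**PROOF.** Let $g_S(x)$ be the most likely value of $f_S(x_Su_{\bar S})$ over $u\sim\mu$, with ties broken in a fixed order. Then $g$ is local.

Let $h$ be the indicator of rejection. Call $x$ *good* if
$$\Pr[\text{reject}\mid x]<2^{-k}/4\qquad\text{and}\qquad\max_{|S|\le k}M_Sh(x)<1/4.$$
By Markov's inequality and Lemma 3.1, $x$ fails to be good with probability at most $4\cdot2^k\eta+16\cdot4^k\eta\le18\cdot4^k\eta$.

Fix a good $x$ and any $S\in\mathcal H$. Draw $T$ and $u$ as above, and put $y=x_{T\cup S}u_{\overline{T\cup S}}$ and $z=x_Su_{\bar S}$. The triple $(T\cup S,x,y)$ is distributed as the test conditioned on $x$ and on $S\subseteq R$. The latter event has probability at least $2^{-k}$, so this triple is rejected with probability less than $1/4$. The triple $(\bar T\cup S,y,z)$ is rejected with probability $M_Sh(x)<1/4$.

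When neither triple is rejected, $f_S(x)=f_S(y)=f_S(z)$. This happens with probability more than $1/2$, so $f_S(x)=g_S(x)$. Since $S$ was arbitrary, $f(x)=g(x)$. □

Run PAIRTEST $\lceil36\cdot4^k/\epsilon\rceil$ times, and reject if any run rejects. An $\epsilon$-far function survives with probability at most $e^{-2}$. This proves the upper bound in Theorem 1.1. Section 6 proves the lower bound.

## 4. PROOF OF THE MAIN LEMMA

### 4.1 Overview of the proof

We write $M_Sh=\sum_{U\subseteq S}h_U$, where the components $h_U$ do not depend on $S$. This parallels the Efron–Stein formula for a conditional expectation. Our components need not be orthogonal, but they satisfy a weighted Bessel inequality. It suffices to check that inequality on one coordinate.

### 4.2 One coordinate

The law $\Gamma$ is a product of laws $\Gamma_i$ on triples $(\mathbf 1[i\in R],x_i,y_i)$. A function $\varphi\in L^2(\Gamma_i)$ is described by $\alpha(x)=\varphi(1,x,x)$ and $\beta(x,u)=\varphi(0,x,u)$. Its norm satisfies $\|\varphi\|^2=(\|\alpha\|^2+\|\beta\|^2)/2$.

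Define two operators from $L^2(\Gamma_i)$ to $L^2(\mu_i)$ by
$$K_i\varphi(x)=\tfrac12\big(\mathbf E\,\alpha+\mathbf E_u\,\beta(x,u)\big),\qquad\Delta_i\varphi=\alpha-K_i\varphi.$$

**PROPOSITION 4.1.** *For every $\varphi$, we have $\|K_i\varphi\|^2+\frac13\|\Delta_i\varphi\|^2\le\|\varphi\|^2$.*

**PROOF.** The operator $K_i$ fixes constants and preserves means, and $\Delta_i$ annihilates constants. So we may assume that $\mathbf E\,\varphi=0$, which means that $\mathbf E\,\alpha=-\mathbf E\,\beta$.

Then $K_i\varphi(x)=\frac12(\mathbf E_u\beta(x,u)-\mathbf E\,\beta)$, so $\|K_i\varphi\|^2\le\|\beta\|^2/4$. By the triangle inequality and Cauchy–Schwarz,
$$\|\Delta_i\varphi\|^2\le\big(\|\alpha\|+\tfrac12\|\beta\|\big)^2\le3\big(\tfrac12\|\alpha\|^2+\tfrac14\|\beta\|^2\big).$$
Combining the two bounds proves the proposition. □

### 4.3 Proof of Lemma 3.1

For $U\subseteq[n]$, let $h_U=\big(\bigotimes_{i\in U}\Delta_i\otimes\bigotimes_{i\notin U}K_i\big)h$. By Proposition 4.1, each map $\varphi\mapsto(K_i\varphi,\Delta_i\varphi/\sqrt3)$ is a contraction between Hilbert spaces. So is the tensor product of these maps. Hence
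$$\sum_{U\subseteq[n]}3^{-|U|}\|h_U\|^2\le\|h\|^2.\tag{3}$$

The operator $M_S$ acts as $K_i$ on coordinates outside $S$, and as $K_i+\Delta_i$ on coordinates in $S$. Therefore $M_Sh=\sum_{U\subseteq S}h_U$. By Cauchy–Schwarz, for $|S|\le k$,
$$\big(M_Sh(x)\big)^2\le\Big(\sum_{U\subseteq S}3^{|U|}\Big)\Big(\sum_{U\subseteq S}3^{-|U|}h_U(x)^2\Big)\le4^k\sum_{U\subseteq[n]}3^{-|U|}h_U(x)^2.$$
The last expression does not depend on $S$. Take the maximum over $S$, average over $x$, and apply (3). □

## 5. THE LOW-SOUNDNESS THEOREM

### 5.1 Overview of the proof

Let $\xi=(A,A^*,B,B^*,x)$. Let $Q$ be the law of $(\xi,z)$ in HYBRIDTEST. It is a product law across coordinates, and it makes $\xi$ and $z$ independent. Let $\mathcal E$ be the event of acceptance, and let $P=Q(\cdot\mid\mathcal E)$. Put $L=\ln(e/\delta)$, so that $\mathrm{KL}(P\|Q)\le L$.

For $\rho>0$, write
$$\eta(\rho)=k2^k\rho L+\sqrt{\rho L}.$$
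All constants hidden by $O(\cdot)$ in this section are absolute.

Section 5.2 shows that correlated accepted inputs disagree only near a few coordinates. Section 5.3 uses this to predict $f[W](z)$ from $\xi$ and $z_W$, for a random window $W\subseteq B$. Section 5.4 extends the predictions to windows drawn from all of $[n]$. Section 5.5 assembles the predictions into one local function.

### 5.2 Disagreements have small covers

For $0<v\le1$, let $Q_v$ be the following law on $(\xi,V,z,z')$. Draw $(\xi,z)\sim Q$, let $V$ be a $v$-random subset of $B$, and obtain $z'$ from $z$ by resampling outside $V$.

**PROPOSITION 5.1.** *Suppose that $\mathrm{KL}(\tilde P\|Q_v)\le K$, and that under $\tilde P$ both $(\xi,z)$ and $(\xi,z')$ always lie in $\mathcal E$. Then under $\tilde P$ there is a set of expected size at most $k2^kK$ that meets every $S\subseteq V$ with $f_S(z)\ne f_S(z')$.*

**PROOF.** Let $y$ and $y'$ be the hybrids formed from $(\xi,z)$ and $(\xi,z')$. Put $U=A\cup V$ and
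$$\mathcal D=\{S\in\mathcal H:S\subseteq U,\ f_S(y)\ne f_S(y')\}.$$
Let $m$ be the largest number of pairwise disjoint members of $\mathcal D$. Let $\mathcal N$ be the event that $A$ contains no member of $\mathcal D$.

Under $Q_v$, the pair $(y_i,y'_i)$ has the same law for $i\in A$ as for $i\in V$. So, given $(U,y,y')$, the set $A$ is a $\frac1{1+v}$-random subset of $U$. It follows that
$$\mathbf E_{Q_v}\big[e^{m2^{-k}}\mathbf 1_{\mathcal N}\big]\le\mathbf E_{Q_v}\big[e^{m2^{-k}}(1-2^{-k})^m\big]\le1.$$
Under $\tilde P$, the event $\mathcal N$ always holds, because $f[A](y)=f[A](x)=f[A](y')$. Formula (1) now gives $\mathbf E_{\tilde P}[m]\le2^kK$.

The union of a largest disjoint subfamily has size at most $km$ and meets every member of $\mathcal D$. Finally, for $S\subseteq V\subseteq B$, acceptance gives $f_S(z)=f_S(y)$ and $f_S(z')=f_S(y')$. □

### 5.3 Predicting a window inside B

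**PROPOSITION 5.2.** *Let $\rho\le1/4$. Draw $(\xi,z)\sim P$, and let $W$ be a $\rho$-random subset of $B$. There is a function $\phi$ with*
$$\Pr\big[f[W](z)\ne\phi(\xi,W,z_W)\big]=O(\eta(\rho)).$$

**PROOF.** We first predict with the help of additional coordinates of $z$. We then show that those coordinates can be taken from an independent sample.

*Step 1.* Independently put each element of $B$ in a set $\Pi$ with probability $1/2$, in $W$ with probability $\rho$, and in neither set otherwise. Let $V=\Pi\cup W$. Let $z'$ be a conditionally independent copy of $z$ given $(\xi,V,z_V)$.

On its support, the law of $(\xi,V,z,z')$ has density $1/\big(Q(\mathcal E)\,d(\xi,V,z_V)\big)$ with respect to $Q_{1/2+\rho}$. By (2), its divergence is at most $2L$. Given $(\xi,V,z,z')$, each element of $V$ lies in $W$ with probability at most $2\rho$. Proposition 5.1 therefore gives
$$\Pr\big[f[W](z)\ne f[W](z')\big]\le4k2^k\rho L.$$
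The input $z'$ can be sampled knowing only $\xi$, $V$, and $z_V$. Fixing the best choice of randomness gives a function $\psi$ with
$$\Pr\big[f[W](z)\ne\psi(\xi,\Pi,z_\Pi,W,z_W)\big]\le4k2^k\rho L.\tag{4}$$

*Step 2.* Consider a new experiment. Draw $\xi\sim P$ and a $\frac12$-random set $\Pi\subseteq B$. Draw $a$ and $a'$ independently from the law of $z_\Pi$ under $P(\cdot\mid\xi)$. Next, apply Proposition 2.4 on the coordinates outside $\Pi$, with $v_i=1/2$ on $B\setminus\Pi$ and $v_i=0$ elsewhere. It produces $(V,z,z')$ such that
$$z\sim P(\cdot\mid\xi,z_\Pi=a),\qquad z'\sim P(\cdot\mid\xi,z_\Pi=a'),\qquad z_V=z'_V.$$
Both $(\xi,z)$ and $(\xi,z')$ have law $P$. Also, $a'$ is independent of $z$ given $(\xi,\Pi)$.

Compare this experiment with the following reference law. The pair $(\xi,z)$ has law $Q$, the set $\Pi$ is drawn as above, $V$ is a $\frac12$-random subset of $B\setminus\Pi$, and $z'$ is obtained from $z$ by resampling outside $V$.

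The chain rule writes $\mathrm{KL}(P\|Q)=K_0+K_1+K_2$, where the terms are the average contributions of $\xi$, of $z_\Pi$, and of the rest of $z$. Our experiment has divergence at most $K_0+2K_1+4K_2\le4L$ from the reference law. When $\Pi$ is omitted, the reference law is $Q_{1/4}$.

Let $J$ be an independent $4\rho$-random subset of $[n]$, and put $W=J\cap V$. By Proposition 5.1,
$$\Pr\big[f[W](z)\ne f[W](z')\big]\le16k2^k\rho L.$$
Apply Proposition 2.3 to the indicator vector of $V$, with $C=(\xi,\Pi,z')$. It shows that $(\xi,\Pi,z',W)$ is within $4\sqrt{\rho L}$ of the law used in (4). Since $z'_\Pi=a'$ and $z'_W=z_W$, we obtain
$$\Pr\big[f[W](z)\ne\psi(\xi,\Pi,a',W,z_W)\big]=O(\eta(\rho)).$$

Apply Proposition 2.3 to $V$ again, now with $C=(\xi,\Pi,z,a')$. At a further cost of $4\sqrt{\rho L}$, the set $W$ becomes a fresh $2\rho$-random subset of $B\setminus\Pi$. Then $(\xi,z,W)$ has the law in the statement, and $(\Pi,a')$ is independent of $z$ given $(\xi,W)$. Choosing the best $(\Pi,a')$ for each $(\xi,W)$ defines $\phi$. □

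### 5.4 Predicting an unrestricted window

For a law $\nu$ on $\mathcal X$ and a set $T\subseteq[n]$, define the prediction error
$$\mathrm{err}_\nu(T)=\min_\phi\ \Pr_{z\sim\nu}\big[f[T](z)\ne\phi(z_T)\big].$$

Sample a path $(z,\xi,\hat z,\xi')$ by drawing $(\xi,z)\sim P$, then $\hat z\sim P(\cdot\mid\xi)$, and then $\xi'\sim P(\cdot\mid\hat z)$. Each adjacent pair has law $P$. Let $\nu_{\hat z}$ be the law of $z$ given $\hat z$. It is a mixture of the laws $P(\cdot\mid\xi)$, so convexity gives
$$\mathbf E\,\mathrm{KL}(\nu_{\hat z}\|\mu)\le L.\tag{5}$$

**PROPOSITION 5.3.** *Let $p\le1/16$, and let $T$ be a $p$-random subset of $[n]$ independent of $\hat z$. Then $\mathbf E\,\mathrm{err}_{\nu_{\hat z}}(T)=O(\eta(p))$.*

**PROOF.** Compare the path with four independent draws from the corresponding marginals of $Q$. On its support, the path has density $1/\big(Q(\mathcal E)\,d(\xi)\,d(\hat z)\big)$. By (2), its divergence is at most $3L$.

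Let $J$ be an independent $16p$-random subset of $[n]$. Proposition 2.3 has the following consequence. If an event depends on one of the four variables only through its restriction to $J$, then replacing that restriction with a fresh sample changes the probability of the event by $O(\sqrt{pL})$.

Let $B'$ be the set $B$ belonging to $\xi'$, and put $W=J\cap B\cap B'$. Take $\phi$ from Proposition 5.2 with $\rho=4p$. Write $\approx$ for an equality that fails with probability $O(\eta(p))$.

Refreshing $\xi'_J$ turns $W$ into a $4p$-random subset of $B$. Refreshing $\xi_J$ turns it into a $4p$-random subset of $B'$. Hence
$$f[W](z)\approx\phi(\xi,W,z_W),\qquad \phi(\xi,W,\hat z_W)\approx f[W](\hat z)\approx\phi(\xi',W,\hat z_W).$$
The relation $\phi(\xi,W,\hat z_W)\approx\phi(\xi',W,\hat z_W)$ involves $\hat z$ only through $\hat z_J$. We can replace $\hat z_J$ with a fresh sample, and then replace the fresh sample with $z_J$. Together with the first relation, this gives
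$$f[W](z)\approx\phi(\xi',W,z_W).$$

This relation involves $\xi$ only through $B\cap J$. So it also holds for $\tilde W=J\cap\tilde B\cap B'$, where $\tilde B$ is a fresh $\frac14$-random set. Given $\hat z$, the pair $(\xi',\tilde W)$ is independent of $z$. Therefore $\mathbf E\,\mathrm{err}_{\nu_{\hat z}}(\tilde W)=O(\eta(p))$.

Finally, refresh $\xi'_J$ in this last expectation. Doing so turns $\tilde W$ into an independent $p$-random subset of $[n]$. □

### 5.5 From predictions to a local function

**PROPOSITION 5.4.** *Let $\nu$ be a law on $\mathcal X$, let $W$ be a $w$-random subset of $[n]$, and let $R$ be an independent $\frac12$-random subset. Put*
$$\theta=\mathbf E\,\mathrm{err}_\nu(W)+\mathbf E\,\mathrm{err}_\nu(W\cap R)+\sqrt{w\,\mathrm{KL}(\nu\|\mu)}.$$
*Then some local $g$ satisfies $\Pr_{z\sim\nu,W}\big[f[W](z)\ne g[W](z)\big]\le37\cdot4^k\theta$.*

**PROOF.** For each $T$, fix an optimal predictor $\phi_T$. Form a new product space in which coordinate $i$ is a blank symbol with probability $1-w$, and is drawn from $\mu_i$ otherwise. A point of this space is a pair $(W,z_W)$.

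Define $F_S(W,z_W)$ to be the $S$-component of $\phi_W(z_W)$ when $S\subseteq W$, and a special symbol $\bot$ otherwise. We claim that PAIRTEST, run on the new space, rejects $F$ with probability at most $2\theta$.

Consider the event that $\phi_W(z_W)$ and $\phi_{W\cap R}(z_{W\cap R})$ differ on some $S\subseteq W\cap R$. When $z\sim\nu$, this event requires one of the two predictors to err. It depends on $z$ only through $z_W$. So, by Proposition 2.3, it has probability at most $\theta$ when $z\sim\mu$.

The two points queried by PAIRTEST have the same $W\cap R$ and the same $z_{W\cap R}$. If the event occurs for neither point, the test accepts. This proves the claim.

By Theorem 3.2, $F$ is within distance $36\cdot4^k\theta$ of a local function $G$. Obtain $g$ by restricting $G$ to inputs without blanks and replacing $\bot$ with a fixed value. Returning from $\mu$ to $\nu$, and from $\phi_W$ to $f[W]$, adds at most $\theta$ to the error. □

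### 5.6 Proof of Theorem 1.2

Apply Proposition 5.4 to each $\nu_{\hat z}$, and call the resulting local function $g^{\hat z}$. We average over $\hat z$, using (5) and Proposition 5.3 with $p=w$ and $p=w/2$. This gives
$$\Pr\big[f[W](z)\ne g^{\hat z}[W](z)\big]=O\big(4^k\eta(w)\big).$$
Since $wL=c16^{-k}$, we have $4^k\eta(w)\le c+\sqrt c$. Choose $c$ so that the probability is at most $1/8$.

Let $D_{\hat z}$ be the set of inputs that satisfy (a) for $g^{\hat z}$. By Markov's inequality, $z\in D_{\hat z}$ with probability at least $3/4$. By (2), $d(\xi)\ge\delta/4$ with probability at least $3/4$. So some pair $(\xi,\hat z)$ has both $d(\xi)\ge\delta/4$ and $\Pr[z\in D_{\hat z}\mid\xi,\hat z]\ge1/2$.

Given this pair, $z$ is distributed as $\mu$ conditioned on a set of measure $d(\xi)$. Hence $\mu(D_{\hat z})\ge\delta/8$. Taking $g=g^{\hat z}$ and $D=D_{\hat z}$ proves (a).

For (b), take a largest disjoint subfamily of $\mathrm{Err}(z)$, and let $m$ be its size. Part (a) gives $(1-w^k)^m\ge1/2$, so $m\le w^{-k}$. The union of this subfamily is the required set.

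For (c), let $\beta=|\mathrm{Err}(z)|/|\mathcal H|$. We may assume that $\beta>0$ and $k^2\le wn$. Any $\ell$ coordinates lie in at most a $(k/n)^\ell$ fraction of the $k$-sets. Apply Chebyshev's inequality to the number of members of $\mathrm{Err}(z)$ inside $W$. Together with (a), it gives
$$\frac12\le\frac1\beta\sum_{\ell=1}^k\binom k\ell\Big(\frac k{wn}\Big)^\ell\le\frac{2k^2}{\beta wn}.$$

For the converse, let $D$ be the given set of measure $\delta$. Fix $I=A\cup A^*$. The inputs $x$ and $z$ are independent given $y$, so
$$\Pr[x,y,z\in D]=\mathbf E_y\big[\mathbf 1_D(y)\,\mu(D\mid y_I)\,\mu(D\mid y_{\bar I})\big]\ge\delta^3,$$
by Jensen's inequality and (2). The set $A^*\cup B^*$ is a $\frac12$-random set independent of $(x,y,z)$. With probability at least $2^{-3t}$, it contains the exceptional coordinates of all three inputs. In that case the test accepts. □

## 6. THE LOWER BOUND

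### 6.1 Overview of the proof

Two inputs *conflict* for $f$ if they agree on the set wired to some output but give that output different values. Any local function must differ from $f$ on at least one input of each conflicting pair. We construct a function with many disjoint conflicts that are hard to find.

**PROPOSITION 6.1.** *There are constants $\beta>0$ and $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there is a function on $\{\pm1\}^n$ with Boolean outputs, each wired to $19n/20$ coordinates, such that:*

1. *some family of disjoint conflicting pairs covers at least a quarter of the cube;*
2. *for every $d$, at most an $e^{-\beta n}$ fraction of the pairs at Hamming distance $d$ conflict.*

Fix a sufficiently large integer constant $b$, and let $n_0=20b^3$. Put
$$s=\sqrt{b/n},\qquad\lambda=\sqrt{1-s^2},\qquad r_0=n/b^3,\qquad r_1=n/b^2.$$
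We write $x^T$ for $x$ with the coordinates in $T$ flipped.

### 6.2 A field with barriers

Choose unit vectors $v_+,v_-\in\mathbb R^2$ with inner product $\lambda$. Define unit vectors $v_\sigma^\perp\perp v_\sigma$ by $v_{-\sigma}=\lambda v_\sigma+sv_\sigma^\perp$. Let $G$ be a standard Gaussian vector in $(\mathbb R^2)^{\otimes n}$, and put
$$\Phi(x)=\langle G,v_{x_1}\otimes\dots\otimes v_{x_n}\rangle.$$
Define $Z_i(x)$ in the same way, with the $i$th factor replaced by $v_{x_i}^\perp$. For fixed $x$, the variables $\Phi(x),Z_1(x),\dots,Z_n(x)$ are independent standard Gaussians.

For $|T|=t$, expanding the tensor product gives
$$\Phi(x^T)=\lambda^t\Phi(x)+\lambda^{t-1}s\sum_{i\in T}Z_i(x)+Y_T(x).\tag{6}$$
Here $Y_T(x)$ is a centered Gaussian of variance $\Pr[\mathrm{Bin}(t,s^2)\ge2]\le t^2s^4/2$.

Let $U(x)$ consist of the $n/10$ coordinates with the largest values of $Z_i(x)$. Call $x$ *regular* if:

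- $Z_i(x)\ge1$ for all $i\in U(x)$;
- $|\Phi(x)|\le r_0s/8$;
- $|Y_T(x)|\le|T|s/4$ whenever $|T|\le r_1$.

Each $x$ is regular with probability $1-o(1)$. The first condition holds with high probability because a standard Gaussian exceeds 1 with probability more than $0.15$. The second does so because $r_0s\to\infty$. The third fails with probability at most $(eb^2)^{n/b^2}\cdot2e^{-n/(16b)}$, which is $o(1)$ for large $b$.

Define the *barrier* $\mathcal B=\{u:\Phi(u)\ge r_0s/2\}$. Its expected density is at most $e^{-n/(8b^5)}$. For $t\le r_1$ we have $\lambda^{t}\ge0.9$. So (6) shows that
$$x^T\in\mathcal B\quad\text{whenever $x$ is regular, } T\subseteq U(x),\text{ and } r_0\le|T|\le r_1.\tag{7}$$

### 6.3 The far side of the barrier

We next show that flipping half of $U(x)$ leads to inputs that are spread across the cube. Put $r=n/20$ and $\Lambda=\binom{n/10}{r}$, and let
$$N_y=\big|\{F:|F|=r,\ F\subseteq U(y^F)\}\big|.$$

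**PROPOSITION 6.2.** *Let $\gamma=2(1+b)e^{-b/200}$. For large $n$ and every $y$, we have $\mathbf E[N_y^2]\le2\Lambda^22^{2\gamma n}$.*

**PROOF.** Each event $F\subseteq U(y^F)$ has probability $\pi=\Lambda/\binom nr\ge2^{-n}$.

A Hamming ball of radius $n/100$ has at most $2^{0.09n}\le\Lambda$ points. So the pairs $(F,F')$ with $|F\triangle F'|<n/100$ contribute at most $\Lambda^2$.

Now let $x=y^F$ and $x'=y^{F'}$ be at distance $d\ge n/100$. Consider the cross-covariance matrix of the vectors $Z(x)$ and $Z(x')$. Its diagonal entries are $\pm\lambda^d$. An off-diagonal entry equals $s^2\lambda^{d-2}$ if $x$ and $x'$ differ at both of its indices, and is zero otherwise. So the operator norm of the matrix is at most $(1+b)\lambda^{d-2}\le\gamma$.

We use Gaussian hypercontractivity [19] in the following form. If $Z,Z'$ are jointly Gaussian standard vectors whose cross-covariance has norm at most $\gamma$, then for all measurable sets $E,E'$,
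$$\Pr[Z\in E,\ Z'\in E']\le\big(\Pr[Z\in E]\Pr[Z'\in E']\big)^{1/(1+\gamma)}.$$
Each remaining pair therefore contributes at most $\pi^{2/(1+\gamma)}\le\pi^22^{2\gamma n}$. Summing over these pairs gives at most $\Lambda^22^{2\gamma n}$. □

### 6.4 Proof of Proposition 6.1

By Markov's inequality, we can fix $G$ so that at least half of the inputs are regular, $\mathcal B$ has density at most $10e^{-n/(8b^5)}$, and $\sum_yN_y^2\le20\Lambda^22^{n+2\gamma n}$.

For each regular $x$ and each $F\subseteq U(x)$ of size $r$, create an output wired to $[n]\setminus F$. It equals 1 exactly on the inputs $x^T$ with $T\subseteq F$ and $|T|<r_1$.

*Conflicts are rare.* Up to order, every conflicting pair has the form $(x^T,x^{T'})$, where $x$ is regular, $T,T'\subseteq U(x)$, and $|T|<r_1\le|T'|$.

If $|T|\ge r_0$, then the first input lies in $\mathcal B$, by (7). Otherwise the distance $d=|T\triangle T'|$ exceeds $r_1-r_0$, and the pair is determined by $x$, $T$, and the subset $T\triangle T'$ of $U(x)$. Among ordered pairs at distance $d$, those of this second kind form a fraction at most
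$$(eb^3)^{n/b^3}\,\frac{\binom{n/10}d}{\binom nd}\le(eb^3)^{n/b^3}\,10^{-(r_1-r_0)}\le e^{-n/b^2}.$$
So for large $n$, the fraction of conflicting pairs at each distance is at most $e^{-n/(9b^5)}$.

*There are many disjoint conflicts.* Each output contributes the conflicting pair $(x,x^F)$. This gives at least $\Lambda2^{n-1}$ ordered pairs. By Cauchy–Schwarz, a set $C$ meets at most
$$\Lambda|C|+\Big(|C|\sum_yN_y^2\Big)^{1/2}$$
of them. So a set that meets them all has density at least $\kappa=2^{-2\gamma n}/320$. The inputs in a maximal family of disjoint conflicting pairs form such a set.

*Amplification.* We concatenate the outputs of several translates of this function. Suppose that the disjoint conflicting pairs collected so far cover less than a quarter of the cube. Under a random translation, each pair of the maximal family avoids the covered inputs with probability at least $1/2$. So some translate increases the covered fraction by at least $\kappa/2$.

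At most $1/\kappa$ translates therefore give the first property. The fraction of conflicts at each distance is then at most $e^{-n/(9b^5)}/\kappa$. For large $b$ we have $2\gamma\le1/(100b^5)$, so the second property holds with $\beta=1/(20b^5)$. □

### 6.5 Proof of the lower bound in Theorem 1.1

Let $n$ be the largest multiple of $n_0$ with $19n/20+1\le k$, and let $N=\lfloor1/(8\epsilon)\rfloor$. The domain is $[N]\times\{\pm1\}^n$, with the uniform distribution. Each wiring set consists of the first coordinate and $19n/20$ coordinates of the cube. We include all such sets.

Pad the function of Proposition 6.1 with zero outputs, so that every set carries the same number of bits. Apply a uniformly random automorphism of the cube, relabeling the outputs accordingly. Let $h$ equal the resulting function on one uniformly chosen slice $\{a\}\times\{\pm1\}^n$, and zero on the other slices.

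Let $g$ be an independent, uniformly random local function. By the first property in Proposition 6.1, $g\oplus h$ is always at distance at least $1/(8N)\ge\epsilon$ from the local functions.

Consider a fixed set of $q$ queries, of which $q_a$ lie in slice $a$. By the second property, this set contains a conflict of $h$ with probability at most
$$\frac1N\sum_a\min\{1,q_a^2e^{-\beta n}\}\le\frac{q\,e^{-\beta n/2}}N.$$
If it contains no conflict, then $h$ agrees on it with a local function. In that case $g\oplus h$ and $g$ give identically distributed answers on the set.

Apply this observation to each accepting leaf of a $q$-query decision tree, and average over the tester's coins. We obtain
$$\Pr[\text{accept }g\oplus h]\ge\Big(1-\frac{q\,e^{-\beta n/2}}N\Big)\Pr[\text{accept }g].$$
An $\epsilon$-tester must therefore have $q\ge Ne^{\beta n/2}/2=2^{\Omega(k)}/\epsilon$. When $\epsilon=1/8$, we have $N=1$, and the domain is the Boolean cube. □

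## APPENDIX A. ADDITIONAL PROOFS

### A.1 Proof of Proposition 2.4

We first show that all nonnegative functions $F,G$ satisfy
$$\mathbf E_\Gamma\big[F(z)^2G(z')^2\big]\ge(\mathbf E F)^2(\mathbf E G)^2.\tag{8}$$
For one coordinate, normalize so that $\mathbf EF=\mathbf EG=1$. Let $a$ and $b$ be the standard deviations of $F$ and $G$. Then
$$\mathbf E[F^2G^2]\ge2\mathbf E[FG]-1\ge1-2ab,\qquad \mathbf E[F^2]\,\mathbf E[G^2]\ge1+2ab.$$
The left side of (8) averages these two quantities with weights $v_1$ and $1-v_1$. Since $v_1\le1/2$, it is at least 1. Applying this inequality to one coordinate at a time proves (8) in general.

Now minimize $\mathrm{KL}(\Gamma'\|\Gamma)$ subject to the two marginal constraints. By the minimax theorem and (1), the minimum equals
$$\sup_{\varphi,\psi}\Big(\mathbf E_\nu\varphi+\mathbf E_{\nu'}\psi-\ln\mathbf E_\Gamma\, e^{\varphi(z)+\psi(z')}\Big).$$
By (8), the expression inside the supremum is at most
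$$2\Big(\mathbf E_\nu\tfrac\varphi2-\ln\mathbf E_\mu e^{\varphi/2}\Big)+2\Big(\mathbf E_{\nu'}\tfrac\psi2-\ln\mathbf E_\mu e^{\psi/2}\Big).$$
By (1), this is at most $2\mathrm{KL}(\nu\|\mu)+2\mathrm{KL}(\nu'\|\mu)$. Since the divergence is finite, the minimizer satisfies $z_V=z'_V$. □

### A.2 Proof of Theorem 1.3

*Upper bound.* Fischer et al. [13] give a non-adaptive, one-sided $\alpha$-tester for $k$-juntas that makes $\mathrm{poly}(k)/\alpha$ queries. Run it with $\alpha=2^{-k-3}$ on all the outputs, using the same queries for each.

Then repeat the degree test of [1] $O(1/\epsilon)$ times. Each repetition chooses uniform $x,h_1,\dots,h_{k+1}\in\mathbb F_2^n$ and checks that
$$\sum_{I\subseteq[k+1]}f\Big(x+\sum_{i\in I}h_i\Big)=0\quad\text{in }\mathbb F_2^m.$$
If every output is a $k$-junta, then both stages accept.

Suppose that $f$ is $\epsilon$-far. If some output is $\alpha$-far from the $k$-juntas, the first stage rejects with probability at least $2/3$. Otherwise, each output $f_j$ is within $\alpha$ of a $k$-junta $g_j$.

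With probability at least $\epsilon$, some $j$ has $f_j(x)\ne g_j(x)$. Given $x$, each of the other $2^{k+1}-1$ queries is uniform. So $f_j$ and $g_j$ agree on all of them with probability at least $3/4$, and in that case the degree test rejects.

*Lower bound.* We may assume that $k$ is large. Let $t=\lceil\sqrt k\rceil$, $\ell=k+1-t$, $M=2^\ell$, and $m=4^tM$. An input consists of an address $a\in\{0,1\}^\ell$ and a string $u\in\{0,1\}^t$.

For each $j\in[m]$, choose independent uniform addresses $a_{j1},\dots,a_{jt}$ and a string $b_j\in\{0,1\}^t$. Put
$$f_j(a,u)=\bigoplus_{i:\,a_{ji}=a}b_{ji}u_i.$$
In the *yes* distribution, each $b_j$ is uniform among strings with an odd number of zeros. Then each $f_j$ ignores some $u_i$, so it is a $k$-junta. In the *no* distribution, the number of zeros is even.

We claim that a no-instance is $\frac1{32}$-far with probability $1-o(1)$. Say that $j$ *escapes* a set $C$ of addresses if:

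- $b_j$ is all ones;
- no $a_{ji}$ lies in $C$;
- for each address bit, flipping that bit in some $a_{ji}$ gives an address outside $C$.

If $C$ has density at most $1/8$, then $j$ escapes with probability at least $2^{1-t}\big((7/8)^t-\ell8^{-t}\big)\ge2\cdot4^{-t}$. So, except with probability $2^Me^{-2M}$, every such set is escaped by some $j$.

Suppose that this holds and that $f$ is within $1/32$ of a function $g$ whose outputs are $k$-juntas. Let $C$ be the set of addresses at which $f\ne g$ for at least a quarter of the strings $u$. Its density is at most $1/8$, so some $j$ escapes it. The junta $g_j$ ignores one of the $k+1$ variables.

If $g_j$ ignores $u_i$, then $a_{ji}\in C$. If it ignores an address bit, then for every $i$, either $a_{ji}$ or its neighbor across that bit lies in $C$. The reason is that the restrictions of $f_j$ to these two addresses differ on half of the strings $u$. Both cases contradict the choice of $j$, which proves the claim.

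Now strengthen the oracle, so that a query to $a$ reveals every pair $(j,i)$ with $a_{ji}=a$, together with $b_{ji}$. Any $t-1$ bits of $b_j$ are uniform under both distributions. So a transcript has the same probability under both, unless it reveals all $t$ addresses of some output.

At every step, the unrevealed addresses are independent and uniform among those not yet queried. Thus $q$ adaptive queries reveal all $t$ addresses of some output with probability at most $m(q/M)^t$. A tester needs this probability to be at least $1/4$. Hence
$$q\ge M(4m)^{-1/t}\ge2^{k-2\sqrt k-O(1)}.\qquad\square$$
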